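# When Do Gradients Help Nearest Neighbors? The Sharp Gain for Every Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

K-nearest neighbors regression (KNN) predicts a Lipschitz function at $x$ within tolerance $\varepsilon$ from about $N(x,\varepsilon)=(1+\sigma^2/\varepsilon^2)/\mu(B(x,\varepsilon))$ samples, where $\mu$ is the feature distribution and $\sigma$ the noise level. Differential nearest neighbors regression (DNNR) adds a Taylor correction and a feature scaling. We determine how many samples these or any other modifications can save, for every distribution on $\mathbb R^d$, with or without noise. The answer depends on an integer $q(x)$, the number of independent directions in which $\mu$ decomposes into curves at $x$. For every $m$, a version of DNNR needs only order $N(x,\varepsilon)\,m^{-q(x)/2}$ samples, for every 1-Lipschitz target and all small dyadic tolerances with at most $m$ exceptions. No learning rule improves on this by more than a constant factor. We also show that a vanishing fraction of $N(x,\varepsilon)$ suffices for every fixed target if and only if $\mu$ gives no mass to purely unrectifiable sets. A single rule with learned gradient and scaling achieves this whenever it is possible.

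## 1. Introduction

The error bound of KNN asks little of the data. If the regression function is Lipschitz, it is enough to collect sufficiently many labels within distance about $\varepsilon$ of the query. This works for any feature distribution (Chaudhuri & Dasgupta, 2014; Chen & Shah, 2018).

Nader, Sixt and Landgraf (2022) proposed DNNR, which rescales the features and averages Taylor extrapolations from the neighbors. They observed large gains over KNN and sought to explain them under the assumptions used for KNN: an arbitrary Borel distribution and a Lipschitz target. Their derivation, however, uses Lipschitz *derivatives*, and its bound contains a conditioning factor that is not controlled. Whether gradients save samples under the assumptions of KNN alone was left open.

At a single tolerance they do not. There is always a Lipschitz function that oscillates at scale $\varepsilon$ and defeats any rule with far fewer samples. But this function changes with $\varepsilon$, whereas a learner faces one target and collects more data on it. The relevant question is therefore at how many tolerances one function can be hard. We answer it for every feature distribution:

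- We prove that allowing $m$ exceptional tolerances reduces the sample complexity by the factor $m^{q(x)/2}$, and that no rule does better (Theorem 1). The constants depend only on the ambient dimension and the probability tolerance.
- We characterize the distributions for which the KNN sample size can be improved for every fixed target. One rule, which does not know the distribution, works for all of them (Theorem 2).
- We prove a Taylor inequality with errors that are square-summable over scales, for Lipschitz functions and arbitrary measures (Lemma 1).

No density, manifold or doubling assumption is made. The integer $q(x)$ differs from the intrinsic dimension that governs KNN. Two distributions can have the same KNN sample complexity while an unbounded gain is possible for one and impossible for the other.

## 2. Related Work

**KNN and gradient corrections.** Kpotufe (2011) showed that KNN adapts to the local dimension of the distribution. Bickel and Li (2007) analyzed local polynomial regression on smooth manifolds. Ausset et al. (2021) bounded the error of nearest neighbor gradient estimates, and Hristache et al. (2001) used estimated gradients to stretch neighborhoods. The gains from gradients in these works rely on extra smoothness and a regular design.

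**Fixed targets.** In classical models, an estimator can beat the minimax rate at every fixed function of some smoothness classes (Brown et al., 1997; see also Cai & Low, 2005). Individual lower bounds limit the size of such gains (Antos et al., 2000). We determine the feature distributions for which this happens in Lipschitz regression, and the sharp trade-off between the gain and the number of exceptions.

**Differentiability.** Alberti and Marchese (2016) attached to every measure a field of subspaces $V(x)$ along which all Lipschitz functions are differentiable almost everywhere, and proved that it is maximal. See Bate (2015) for metric spaces and De Philippis and Rindler (2016) for the converse of Rademacher's theorem. Marchese and Schioppa (2019) constructed Lipschitz functions with prescribed blow-ups transverse to $V(x)$. Del Nin and Merlo (2022) showed that tangent measures are invariant along $V(x)$, a qualitative relative of our Lemma 2.

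For Lebesgue measure, Dorronsoro (1985) proved that affine approximation errors are square-summable over scales. Azzam et al. (2023) and Merlo (2026) study such estimates on whole balls for other measures, where they are tied to rectifiability. Lemma 1 approximates only along $V(x)$ and holds for all measures.

## 3. Method

**Notation.** The features $X_1,\dots,X_n$ are independent with law $\mu$. The labels are $Y_i=\eta(X_i)+\sigma Z_i$, where the $Z_i$ are independent standard normal variables, independent of the features, and $\sigma\ge0$ is known. Balls $B(x,r)$ are closed, $P_U$ is the orthogonal projection onto a subspace $U$, and $P_U^\perp=I-P_U$. A number is *dyadic* if it is an integer power of two. The KNN sample size is

$$N(x,\varepsilon)=\frac{1+\sigma^2/\varepsilon^2}{\mu(B(x,\varepsilon))}.$$

A *rule* maps a sample, a query and a tolerance measurably to a prediction $\hat\eta(x)$, and may be randomized. As in the pointwise theory of KNN, the sample size may depend on the query. Given a Borel *budget* $n(x,\varepsilon)\in\{0,1,\dots\}$, the failure probability is

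$$F(\eta,\varepsilon)=\int\mathbb P\big(|\hat\eta(x)-\eta(x)|>\varepsilon\big)\,d\mu(x),$$

where the rule receives $n(x,\varepsilon)$ samples at $x$.

**Curve directions.** Consider all mixtures of length measures on subsets of Lipschitz curves that are absolutely continuous with respect to $\mu$. The *decomposability bundle* $V(x)$ is the smallest Borel field of subspaces that contains the tangents of these curves almost everywhere, in every such mixture (Alberti & Marchese, 2016). We write

$$q(x)=\dim V(x),\qquad E_q=\{x:q(x)=q\}.$$

**Feature scaling.** For a subspace $U$ and $L\ge1$, let

$$A_{U,L}=P_U^\perp+L^{-1}P_U,\qquad |z|_{U,L}=|A_{U,L}z|.$$

The ball $B_{U,L}(x,r)$ of this norm has radius $Lr$ along $U$ and $r$ across it.

**DNNR.** We use a version of DNNR that estimates one gradient per query, from differences of group means.

> **Algorithm 1** (query $x$, subspace $U$, stretch $L$, radius $r$)
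>
> 1. Let $\tau_1,\dots,\tau_q$ be an orthonormal basis of $U$ and $\tau_0=0$. Put $G_i=B_{U,L}(x+12dLr\,\tau_i,\,3r)$.
> 2. Let $\bar X_i,\bar Y_i$ be the mean feature and mean label of the training points in $G_i$. If a group is empty, return $0$.
> 3. Find $\hat g\in U$ with $\hat g\cdot(\bar X_i-\bar X_0)=\bar Y_i-\bar Y_0$ for $i=1,\dots,q$.
> 4. Return the average of $Y_j+\hat g\cdot(x-X_j)$ over $X_j\in G_0$.

The linear system is always well conditioned. Its matrix is $12dLr\,I$ plus a matrix of norm at most $6\sqrt q\,Lr$. Since $|P_U(x-\bar X_0)|\le3Lr$, the prediction has the form $\sum_i\alpha_i\bar Y_i$ with $\sum_i\alpha_i=1$, $\sum_i|\alpha_i|\le2$ and $\sum_i\alpha_iP_U(\bar X_i-x)=0$. Hence, for every $g\in U$,

$$|\hat\eta(x)-\eta(x)|\le2\max_i\big|\bar Y_i-\eta(x)-g\cdot(\bar X_i-x)\big|.\tag{1}$$

**Learning the scaling.** Fix a countable dense set of subspaces. Enumerate all *candidates* $(U,L,g,\rho)$ with $U$ in this set, $L\in\mathbb N$, $g\in\mathbb Q^d$ and $1/\rho\in\mathbb N$. The second algorithm uses the first candidate that survives a test, as in identification by enumeration (Gold, 1967).

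> **Algorithm 2** (query $x$, tolerances $\varepsilon,\delta$)
>
> 1. Split the sample into halves and put $b=1/\log(n+2)$. Let $\tilde\eta(y)$ be the mean label of the first-half points in $B(y,b)$. It is defined if there are at least $\sqrt n$ of them.
> 2. Reject a candidate if, for some first-half point $y$ with $|y-x|<\rho$, both $\tilde\eta(x)$ and $\tilde\eta(y)$ are defined and $|\tilde\eta(y)-\tilde\eta(x)-g\cdot(y-x)|>3|y-x|_{U,L}+4b$.
> 3. Among the first $n$ candidates, select the first unrejected one for which $B_{U,L}(x,\varepsilon/6)$ contains at least $(4/\delta)(1+\sigma^2/\varepsilon^2)$ second-half points. If there is none, return $0$.
> 4. Return the average of $Y_j+g\cdot(x-X_j)$ over these points.

## 4. Theoretical Analysis

**Assumptions.** The distribution $\mu$ is any Borel probability measure on $\mathbb R^d$, and $\eta:\mathbb R^d\to\mathbb R$ is 1-Lipschitz. Positive constants $c,C$ depend only on $d$, and $c_\delta,C_\delta$ only on $d$ and $\delta$. All proofs are in the appendix.

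The upper bound has two parts. First, a Taylor approximation along $V(x)$ is accurate at most scales.

**Lemma 1 (Taylor approximation).** *For every $\kappa\in(0,1)$ there are $R_0>0$ and a compact set $S$ with $\mu(S)\ge1-\kappa$, on which $V$ is continuous, with the following property. For every 1-Lipschitz $\eta$ and dyadic $R\le R_0$ there are a Borel function $H_R\ge0$ on $S$ and vectors $g_R(x)\in V(x)$ with $|g_R(x)|\le C$ such that*

$$|\eta(y)-\eta(x)-g_R(x)\cdot(y-x)|\le|P^\perp_{V(x)}(y-x)|+R\big(H_R(x)+H_R(y)+\kappa\big)$$

*for all $x,y\in S$ with $|x-y|\le R$, and*

$$\sum_{R\le R_0}\int_SH_R^2\,d\mu\le C.$$

Second, stretching a neighborhood along $V(x)$ multiplies its probability by $L^{q(x)}$.

**Lemma 2 (Mass of scaled neighborhoods).** *Let $L\ge1$. For $\mu$-almost every $x$ and all sufficiently small $r$, with $V=V(x)$ and $q=q(x)$,*

$$\mu(B_{V,L}(x+v,3r))\ge cL^q\mu(B(x,r))\quad\text{for all }v\in V,\ |v|\le12dLr,\tag{2}$$

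$$\mu(B_{V,L}(x,r))\le CL^q\mu(B(x,8r)).\tag{3}$$

Our main result shows that the gain obtained from these two lemmas is optimal.

**Theorem 1 (Sharp gain over KNN).** *For every $\delta\in(0,1/2)$ there are $c_\delta,C_\delta$ such that the following holds for every $\mu$, every $\sigma\ge0$ and every integer $m\ge1$.*

*(a) Run Algorithm 1 with $U=V(x)$, $L=\sqrt m$ and $r=\varepsilon/K$, where $K$ depends only on $d$ and $\delta$, and with a budget*

$$n(x,\varepsilon)\ge C_\delta\,N(x,\varepsilon)\,m^{-q(x)/2}.$$

*There is $\varepsilon_0=\varepsilon_0(\mu,m,\delta)>0$ such that every 1-Lipschitz $\eta$ satisfies $F(\eta,\varepsilon)\le\delta$ for all dyadic $\varepsilon\le\varepsilon_0$, with at most $m$ exceptions.*

*(b) Take any rule, which may depend on $\mu$, $\sigma$ and $m$, with a budget*

$$n(x,\varepsilon)\le c_\delta\,N(x,\varepsilon)\,m^{-q(x)/2}.$$

*For every $\varepsilon_0>0$ there is a 1-Lipschitz $\eta$ with $F(\eta,\varepsilon)\ge1-\delta$ for more than $m$ dyadic $\varepsilon\le\varepsilon_0$.*

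The exponent arises as follows:

- Across $V(x)$ the target need not have a derivative, so the neighborhood must have width about $\varepsilon$.
- Along $V(x)$, the squared relative Taylor errors have a bounded sum over scales. They are therefore $O(m^{-1/2})$ at all but $m$ scales.
- The neighborhood can thus have length $\sqrt m\,\varepsilon$ in $q(x)$ directions, and it contains $m^{q(x)/2}$ times as many points.

Call KNN *improvable* for $(\mu,\sigma)$ if for every $\delta>0$ there is a rule such that, for every 1-Lipschitz $\eta$ and every $\theta>0$, the budget $\lfloor\theta N(x,\varepsilon)\rfloor$ gives

$$\limsup_{\varepsilon\to0}F(\eta,\varepsilon)\le\delta.$$

A Borel set is *purely unrectifiable* if it meets every Lipschitz curve in a set of length zero.

**Theorem 2 (When KNN is improvable).** *For every $\mu$ and $\sigma\ge0$, the following are equivalent.*

1. *KNN is improvable.*
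2. *$q(x)\ge1$ almost everywhere, that is, $\mu$ vanishes on every purely unrectifiable set.*
3. *For every $\delta$, Algorithm 2 has the property required for improvability.*

## 5. Application of the Bounds

**Densities, manifolds and discrete features.** If $\mu$ has a density on a $p$-dimensional Lipschitz submanifold, then $q=p$. The same holds if $p$ features have a conditional density and the others are discrete. In both cases the optimal gain is $m^{p/2}$.

**Equal KNN bounds, different gains.** Compare the uniform distribution on a segment with the natural distribution on the four-corner Cantor set. Both satisfy $\mu(B(x,\varepsilon))\asymp\varepsilon$. On the segment $q=1$, and the gain is $\sqrt m$. The Cantor set is purely unrectifiable, so KNN is not improvable there.

For the product of a uniform variable and a middle-thirds Cantor variable, the intrinsic dimension is $1+\log2/\log3$. Here $q=1$, and the gain is again $\sqrt m$.

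**An explicit range.** For product distributions the threshold $\varepsilon_0$ is explicit. The gain is then at least of order $\log^{q/2}(1/\varepsilon)$ at most tolerances.

**Corollary 1.** *Let $\mu$ be the product of the uniform distribution on $[0,1]^q$ and any compactly supported distribution on $\mathbb R^{d-q}$, and let $J\ge C_\delta$. With a budget of at least $C_\delta N(x,\varepsilon)J^{-q/2}$, Algorithm 1 can be tuned so that every 1-Lipschitz $\eta$ has $F(\eta,\varepsilon)\le\delta$ for all but $\delta J$ of the tolerances $2^{-1},\dots,2^{-J}$.*

## 6. Conclusion, Limitations, and Future Work

**Conclusion.** Under the assumptions of KNN, the possible saving in samples is determined by the curves into which the feature distribution decomposes. A Taylor correction combined with feature scaling attains it up to a constant factor.

**Limitations.** The gain is an unbounded factor, not a better power of $\varepsilon$. The constants grow quickly with $d$, and $\varepsilon_0$ is not explicit for general $\mu$. Theorem 1(a) uses knowledge of $V(x)$. Algorithm 2 does not, but its guarantee is only qualitative. Both algorithms are variants of DNNR, and we make no claim about the original implementation.

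**Future Work.** It remains open whether the sharp gain can be reached without knowing $V(x)$, and what replaces $q(x)$ in general metric spaces.

## Appendix A. Approximation Bounds

### A.1 General Properties

We use four facts from Alberti and Marchese (2016), cited as AM.

**(G1) Differentiability** (AM, Theorem 1.1). If $\eta$ is Lipschitz, then for almost every $x$ there is $g_0\in V(x)$ with $\eta(x+v)=\eta(x)+g_0\cdot v+o(|v|)$ for $v\in V(x)$.

**(G2) Curves.** Let $\tau$ be a Borel field of unit vectors on a Borel set $E$, with $\tau(x)\in V(x)$. There are a finite measure $\pi$ on 1-Lipschitz curves $\gamma:[0,1]\to\mathbb R^d$ and a Borel set $E'\subset E$ with $\mu(E\setminus E')=0$ such that:

- the image $\nu$ of $d\pi\,dt$ under $(\gamma,t)\mapsto\gamma(t)$ agrees with $\mu$ on $E'$;
- $\gamma'(t)=\tau(\gamma(t))$ for almost every $(\gamma,t)$ with $\gamma(t)\in E'$.

Indeed, AM (Section 6) give a finite divergence-free vector measure $W=\tau1_E\mu+W^s$ with $W^s$ singular to $\mu$. Smirnov (1993, Theorem A) gives $\pi$ such that $W$ and $|W|$ are the images of $\gamma'(t)\,d\pi\,dt$ and $d\pi\,dt$; see also Rodríguez-Arenas and Wengenroth (2024, Theorem 2.1). Choose $E'$ with $|W^s|(E')=0$. Then $\tau\cdot\gamma'$ has mean one on $\{\gamma(t)\in E'\}$, which forces $\gamma'=\tau$ there.

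**(G3) Width functions** (AM, Lemmas 4.12 and 7.5). Let $e$ be a unit vector and $0<\kappa\le1/4$, and suppose $|P_{V(x)}e|<\kappa$ on a Borel set $E$. There are compact sets $K\subset E$, with $\mu(E\setminus K)$ arbitrarily small, that have the following property. For every $t>0$ there is a smooth $w:\mathbb R^d\to[0,t]$ with $|\nabla w|\le2$ everywhere and $|\nabla w-e|\le2\kappa$ on $K$.

**(G4) Trivial bundle** (AM, Proposition 2.9). We have $\mu(E_0)=0$ if and only if $\mu$ vanishes on all purely unrectifiable sets.

We also use three elementary facts.

**Doubling on average.** For every $r>0$ and $K\ge1$,

$$\int\frac{\mu(B(x,Kr))}{\mu(B(x,r))}\,d\mu(x)\le CK^d.\tag{4}$$

The left side equals $\int\int_{B(y,Kr)}\mu(B(x,r))^{-1}d\mu(x)\,d\mu(y)$. Cut $B(y,Kr)$ into $CK^d$ sets of diameter at most $r$. Each contributes at most one to the inner integral.

**Nearby scalings.** If $\|P_U-P_V\|\le1/(2L)$, then $|\cdot|_{U,L}$ and $|\cdot|_{V,L}$ agree within a factor of two. This follows from $|(A_{U,L}-A_{V,L})z|\le|z|/(2L)$, because both norms are at least $|z|/L$.

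**Counts.** By Chebyshev's inequality, a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $4/\lambda$.

### A.2 Gradient Approximation

Fix $q\ge1$. Choose linear isometries $T_x:\mathbb R^q\to V(x)$ that are Borel in $x\in E_q$. Write $\operatorname{avg}$ for the Lebesgue average over a ball of $\mathbb R^q$, and put

$$f_x(a)=\eta(x+T_xa),\qquad\beta(x,r)=\frac1r\min_{\ell\text{ affine}}\operatorname*{avg}_{|a|\le r}|f_x(a)-\ell(a)|.$$

The plane $x+V(x)$ may carry no mass. We therefore replace translations along it by random moves along curves.

**Lemma 3.** *For every $\kappa\in(0,1)$ there are $r_0>0$, a compact set $S\subset E_q$ with $\mu(E_q\setminus S)\le\kappa$ on which $T_x$ is continuous, and sub-probability kernels $Q_a(x,\cdot)$, $a\in\mathbb R^q$, such that:*

*(a) $\int_SQ_a(x,\cdot)\,d\mu(x)\le\mu$ for every $a$;*

*(b) $\operatorname{avg}_{|a|\le r}Q_a\big(x,B(x+T_xa,\kappa r)\big)\ge1-\kappa$ for all $x\in S$ and $r\le r_0$;*

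*(c) for every 1-Lipschitz $\eta$, summing over dyadic $r$,*

$$\sum_{r\le r_0}\int_S(\beta(x,r)-C\kappa)_+^2\,d\mu(x)\le C.$$

*Proof.* **Construction.** Take a finite set $\Theta$ of unit vectors in $\mathbb R^q$ and a Borel map $\theta(a)\in\Theta$, depending only on $a/|a|$, with $|\theta(a)-a/|a||\le\kappa/2$. Apply (G2) to each field $T_x\theta$. This gives measures $\pi_\theta,\nu_\theta$ and a set $E'$, which we take common to all $\theta$.

Disintegrate $d\pi_\theta\,dt$ over $x=\gamma(t)\in E'$ into probability measures $\lambda_{\theta,x}$. Call $(\gamma,t)$ *$r$-straight* if $[t-r,t+r]\subset[0,1]$ and

$$|\gamma(t+s)-x-sT_x\theta|\le\kappa|s|/2\qquad\text{for }|s|\le r.$$

For almost every $x$, the $\lambda_{\theta,x}$-probability of this event tends to one as $r\to0$. The theorems of Lusin and Egorov give $r_0$ and a compact $K\subset E'$ with $\mu(E_q\setminus K)\le\kappa/2$, on which $T_x$ is continuous and this probability is at least $1-\kappa/2$ for all $\theta$ and $r\le r_0$.

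Let $Q_a(x,\cdot)$ be the law of $\gamma(t+|a|)$ under $\lambda_{\theta(a),x}$, restricted to the event that $t+|a|\le1$ and $\gamma(t+|a|)\in K$. Translation invariance of $dt$ gives, for every Borel set $D$,

$$\int_KQ_a(x,D)\,d\mu(x)\le\nu_{\theta(a)}(D\cap K)=\mu(D\cap K).$$

This proves (a) for any $S\subset K$.

For almost every $x\in K$ and $\lambda_{\theta,x}$-almost every $(\gamma,t)$, the time $t$ is a Lebesgue density point of $\gamma^{-1}(K)$. Hence $\operatorname{avg}_{|a|\le r}Q_a(x,K)\to1$. By Egorov's theorem, after decreasing $r_0$, this average is at least $1-\kappa/2$ for $r\le r_0$ on a compact $S\subset K$ with $\mu(K\setminus S)\le\kappa/2$. Together with straightness, this proves (b).

**Second differences along curves.** Since $\nu_\theta(K)\le1$, there is an open $O\supset K$ with $\nu_\theta(O)\le2$ for all $\theta$. Decrease $r_0$ so that $r_0<\operatorname{dist}(K,O^c)$, and so that $\|T_z-T_x\|\le\kappa$ whenever $x,z\in K$ and $|x-z|\le2r_0$.

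Let $u_\gamma:\mathbb R\to\mathbb R$ be a primitive of $(\eta\circ\gamma)'\,1\{t\in[0,1],\ \gamma(t)\in O\}$. Write $\Delta_hf(a)=f(a+h)-2f(a)+f(a-h)$. For $0\le s\le1$, the function $\Delta_{sr}u_\gamma/r$ is obtained from $u_\gamma'$ by a Fourier multiplier of modulus at most $\min(r|\xi|,4/(r|\xi|))$. By Plancherel's theorem,

$$\sum_{r\text{ dyadic}}\int_{\mathbb R}\frac{|\Delta_{sr}u_\gamma(t)|^2}{r^2}\,dt\le C\,\big|\{t\in[0,1]:\gamma(t)\in O\}\big|.$$

For $z\in K$, define

$$\omega_r(z)=\operatorname*{avg}_{|h|\le1}\int\frac{|\Delta_{|h|r}u_\gamma(t)|}{r}\,d\lambda_{\theta(h),z}(\gamma,t).$$

Jensen's inequality yields

$$\sum_r\int_K\omega_r^2\,d\mu\le C\max_\theta\nu_\theta(O)\le C.\tag{5}$$

Because we average over directions, this constant does not depend on the size of $\Theta$.

**Transfer to the plane.** Let $r\le r_0$. If $(\gamma,t)$ is $r$-straight and $\gamma(t)=z\in K$, then $u_\gamma-\eta\circ\gamma$ is constant on $[t-r,t+r]$. Also $|\Delta_hf_z|\le2r$ for $|h|\le r$. It follows that

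$$\operatorname*{avg}_{|h|\le r}|\Delta_hf_z(0)|\le r(\omega_r(z)+C\kappa).$$

If $x\in S$, $|a|\le r$ and $z\in K\cap B(x+T_xa,\kappa r)$, then $|f_x(a+h)-f_z(h)|\le2\kappa r$ for $|h|\le r$. By (b),

$$\frac1r\operatorname*{avg}_{|a|\le r}\operatorname*{avg}_{|h|\le r}|\Delta_hf_x(a)|\le\operatorname*{avg}_{|a|\le r}\int\omega_r(z)\,Q_a(x,dz)+C\kappa.\tag{6}$$

The left side is at least $c\beta(x,r)$. To see this, rescale to $r=1$ and take a smooth even probability density $\varphi$ supported in the unit ball. Its second derivatives are even and have integral zero, so

$$(f*\varphi-f)(a)=\tfrac12\int\Delta_hf(a)\varphi(h)\,dh,\qquad\partial_i\partial_j(f*\varphi)(a)=\tfrac12\int\Delta_hf(a)\,\partial_i\partial_j\varphi(h)\,dh.$$

Two applications of the $L^1$ Poincaré inequality on the unit ball bound the distance from $f*\varphi$ to the affine functions by its second derivatives. This gives the claim.

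Finally, (c) follows from (6), Jensen's inequality, (a) and (5). $\square$

*Proof of Lemma 1.* Apply Lemma 3 to each $E_q$, $q\ge1$, with $\kappa'=\kappa/C$ for a large $C$. Let $S$ be the union of the resulting sets and a compact subset of $E_0$ that misses at most $\kappa'$ of its mass. These compact sets are disjoint. For small $R_0$, points of $S$ within distance $R_0$ therefore lie in the same $E_q$, and satisfy $\|T_x-T_y\|\le\kappa'$ if $q\ge1$. We also require $2R_0\le r_0$. On $E_0$, take $g_R=0$ and $H_R=0$.

For $q\ge1$, let $\ell_{x,r}$ attain the minimum in $\beta(x,r)$. All norms on affine functions are equivalent. Hence $|\nabla\ell_{x,r}|\le C$, $\ell_{x,r}(0)\to\eta(x)$ as $r\to0$, and

$$|\ell_{x,r}(0)-\ell_{x,r/2}(0)|\le Cr\big(\beta(x,r)+\beta(x,r/2)\big).$$

Summing gives

$$|\eta(x)-\ell_{x,r}(0)|\le Cr\sum_{j\ge0}2^{-j}\beta(x,2^{-j}r).\tag{7}$$

Write $y-x=T_xb+w$ with $w\perp V(x)$ and $|b|\le R$. For $|a|\le R$ we have $|f_y(a)-f_x(a+b)|\le|w|+\kappa'R$. The mean of an affine function over a ball is its value at the center, so

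$$|\ell_{y,R}(0)-\ell_{x,2R}(b)|\le|w|+\kappa'R+R\beta(y,R)+CR\beta(x,2R).$$

Combine this with (7) at $(y,R)$ and at $(x,2R)$. The Taylor inequality follows with

$$g_R(x)=T_x\nabla\ell_{x,2R},\qquad H_R(x)=C\sum_{j\ge0}2^{-j}\big(\beta(x,2^{1-j}R)-C\kappa'\big)_+.$$

The bound on $\sum_R\int_SH_R^2\,d\mu$ follows from the Cauchy–Schwarz inequality and Lemma 3(c). $\square$

### A.3 Scaled Neighborhoods

*Proof of Lemma 2.* The case $q=0$ is trivial. For $q\ge1$, take $S$ from Lemma 3 with $\kappa\le(26dL)^{-d}$. Since $\kappa$ can be arbitrarily small, it suffices to treat almost every $x\in S$.

By Besicovitch's theorem, we may assume that $S$ has $\mu$-density one at $x$ with respect to Euclidean balls. After a linear change of variables, the same holds for the balls $B_{U,L}$, for every $U$ in a countable dense set.

For (2), write $v=T_xb$ and put $R=13dLr$. The set $D=\{a:|a-b|\le Lr\}$ fills a fraction $(13d)^{-q}$ of the ball $\{|a|\le R\}$. For small $r$, $y\in S\cap B(x,r)$ and $a\in D$, continuity of $T$ gives

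$$B(y+T_ya,\kappa R)\subset B(x+T_xa,2r)\subset B_{V,L}(x+v,3r).$$

Integrate Lemma 3(b) over these $y$ and apply Lemma 3(a):

$$\begin{aligned}\big((13d)^{-q}-\kappa\big)\,\mu(S\cap B(x,r))&\le\operatorname*{avg}_{|a|\le R}1_D(a)\,\mu(B(x+T_xa,2r))\\&\le(2r/R)^q\,\mu(B_{V,L}(x+v,3r)).\end{aligned}$$

The last step holds because each point belongs to $B(x+T_xa,2r)$ for at most a fraction $(2r/R)^q$ of the vectors $a$. Density of $S$ at $x$ gives (2).

For (3), choose $U$ in the dense set so that $B_{V,L}(x,r)\subset B_{U,L}(x,2r)\subset B_{V,L}(x,4r)$, and put $R=5Lr$. Each $y\in S\cap B_{U,L}(x,2r)$ has the form $x+T_xb+w$ with $|b|\le4Lr$ and $|w|\le4r$. The vectors with $|a+b|\le r$ fill a fraction $(5L)^{-q}$ of $\{|a|\le R\}$. For these vectors and small $r$, we have $B(y+T_ya,\kappa R)\subset B(x,8r)$. The same integration gives

$$\big((5L)^{-q}-\kappa\big)\,\mu(S\cap B_{U,L}(x,2r))\le\mu(B(x,8r)).$$

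Density of $S$ at $x$ gives (3). $\square$

### A.4 DNNR Error

*Proof of Theorem 1(a).* Let $L=\sqrt m$, and take $S$ from Lemma 1 with $\kappa=\min(1/L,\delta/8)$. Choose $r_0$ and $S'\subset S$ with $\mu(S')\ge1-\delta/4$ so that, for $x\in S'$ and dyadic $r\le r_0$, (3) holds and (2) holds for the groups $G_i(x)$. Let $R=2^jr$, where $2^j$ is the least power of two above $15dL$. Then $G_i(x)\subset B(x,R)$. We take $r_0$ small enough that $R\le R_0$.

**Averaging over a group.** Let $\mathcal M_i\phi(x)$ be the $\mu$-mean of $\phi$ over $G_i(x)$, and zero if $i>q(x)$. We claim that, for small $r_0$ and every $\phi\ge0$,

$$\int_{S'}\mathcal M_i\phi\,d\mu\le C\int\phi\,d\mu.\tag{8}$$

By (2) and (3), $\mu(G_i(x))\ge c\,\mu(B_{V(x),L}(x,r/8))$. Fix $y$ and consider the points $x\in S'$ with $y\in G_i(x)$. They lie within distance $R$ of $y$. By uniform continuity of $V$ on $S$, their norms $|\cdot|_{V(x),L}$ agree within a factor of two. They also satisfy $|x-y|_{V(x),L}\le Cr$.

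We can therefore split them into $C$ pieces, each contained in $B_{V(x),L}(x,r/8)$ for each of its points $x$. Every piece contributes at most $C$ to $\int1\{y\in G_i(x)\}\,\mu(G_i(x))^{-1}d\mu(x)$. Fubini's theorem gives (8).

**Bias.** Points $y\in G_i(x)$ satisfy $|P^\perp_{V(x)}(y-x)|\le3r$. Use Lemma 1 for $y\in S$ and the trivial bound $CR$ for $y\notin S$. The $\mu$-mean over $G_i(x)$ of $|\eta(y)-\eta(x)-g_R(x)\cdot(y-x)|$ is then at most $r\,b_i(x,r)$, where

$$b_i(x,r)=3+CL\Big(H_R(x)+\kappa+\mathcal M_i\big[H_R1_S+1_{S^c}\big](x)\Big).$$

Let $\mathcal R$ be any set of $m$ dyadic radii below $r_0$. They give $m$ distinct values of $R$. By (8), Lemma 1 and the Cauchy–Schwarz inequality,

$$\frac1m\sum_{r\in\mathcal R}\int_{S'}b_i(x,r)\,d\mu(x)\le3+CL(m^{-1/2}+\kappa)\le C.\tag{9}$$

**Sampling error.** Let $\Omega$ be the event that every group contains at least $1+\sigma^2/r^2$ points. Given the number of points in $G_i$, these points are independent with law $\mu$ conditioned on $G_i$. If that number is at least $1+\sigma^2/r^2$, their mean noise has standard deviation at most $r$. By (1),

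$$\mathbb E\big[|\hat\eta(x)-\eta(x)|\,1_\Omega\big]\le2r\sum_{i\le q(x)}\big(b_i(x,r)+1\big).$$

Consider the event that $\Omega$ holds and the error exceeds $Kr$. By (9) and Markov's inequality, its probability, integrated over $S'$ and averaged over $\mathcal R$, is at most $C/K$. Choose a power of two $K\ge1$ with $C/K\le\delta/4$, and put $\varepsilon=Kr$.

For each $r$, (4) gives $N(x,r)\le C_\delta N(x,\varepsilon)$ outside a set of measure $\delta/4$. For the remaining $x\in S'$, (2) shows that each group has expected count at least

$$c\,n\,L^{q(x)}\mu(B(x,r))\ge\frac{16(d+1)}{\delta}\Big(1+\frac{\sigma^2}{r^2}\Big),$$

provided the constant in the budget is large enough. Thus $\mathbb P(\Omega^c)\le\delta/4$ at these points.

Adding the four contributions gives $m^{-1}\sum_{r\in\mathcal R}F(\eta,Kr)\le\delta$. Since $\mathcal R$ was arbitrary, $F(\eta,\varepsilon)>\delta$ cannot hold at $m$ dyadic tolerances below $Kr_0$. $\square$

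*Proof of Corollary 1.* Repeat the preceding proof with $V(x)$ replaced by $\mathbb R^q\times\{0\}$, a constant $T_x$, and $S=\operatorname{supp}\mu$. Dorronsoro's estimate says that a 1-Lipschitz function on $\mathbb R^q$ satisfies $\sum_{r\le1}\int_{[0,1]^q}\beta(x,r)^2dx\le C$. Applied on each slice, it gives Lemma 3(c) with $\kappa=0$, and hence Lemma 1 with $R_0=1/2$.

By the product structure, (2) and (3) hold whenever the first $q$ coordinates of $x$ are at distance at least $15dLr$ from the boundary of the cube. So we may take $\varepsilon_0=c_\delta/\sqrt m$. With $m=\lfloor\delta J/2\rfloor$, at most $m+C_\delta+\log_2J\le\delta J$ of the tolerances are exceptional or exceed $\varepsilon_0$. $\square$

### A.5 Lower Bound

We add random bumps at many scales. The width functions of Alberti and Marchese make their gradients small on most of the data. The gradients then form a martingale, and stopping it keeps the sum Lipschitz.

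*Proof of Theorem 1(b).* Put $L=\sqrt m$, $J=2m+2$, $\delta'=\delta/12$ and $M=\lceil1/\delta'\rceil$.

**Bumps.** Partition $\mathbb R^d$ into finitely many Borel sets, on each of which $\|P_{V(x)}-P_{U_p}\|<1/(4L)$ for a fixed subspace $U_p$. Write $A_p=A_{U_p,L}$. On each set, apply (G3) to every vector $e$ of an orthonormal basis of $U_p^\perp$, and put $\Psi_p(y)=A_py-\sum_ew_e(y)e$.

This gives disjoint compact sets $K_p$ whose union $K$ has mass at least $1-\delta'$. For every $s>0$ we can choose the smooth maps $\Psi_p$ so that

$$|\Psi_p(y)-A_py|\le s\ \text{ and }\ \|D\Psi_p(y)\|\le C\ \text{ for all }y,\qquad\|D\Psi_p\|\le C/L\ \text{ on }K_p.$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $B(0,2)$ and is supported in $B(0,3)$. Take a maximal $s$-separated subset of $K_p$ in the norm $|A_p\cdot|$. For each of its points $z$, define

$$\varphi_z(y)=s\,\chi\big((\Psi_p(y)-A_pz)/s\big).$$

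Then $\varphi_z=s$ on $\{|A_p(y-z)|\le s\}$, and $\varphi_z$ is supported in $\{|A_p(y-z)|\le4s\}$. For small $s$, these supports stay away from the other sets $K_{p'}$ and their bumps. Each point then lies in at most $C$ supports, and

$$\sum_z|\nabla\varphi_z|\le C\ \text{ everywhere},\qquad\sum_z|\nabla\varphi_z|\le C/L\ \text{ on }K.\tag{10}$$

**The random target.** We use scales $s_1>\dots>s_J$, chosen below. Start with $\eta_0=0$ and set

$$\eta_j=\eta_{j-1}+\sum_za_z\xi_z\varphi_z,\qquad a_z=1\{|\nabla\eta_{j-1}(z)|\le\Gamma\},$$

where the sum runs over the bumps at scale $s_j$. Each bump has its own coefficient $\xi_z$. The coefficients are independent and uniform on $M$ equally spaced points from $-1$ to $1$.

For fixed $z\in K$, the sequence $\nabla\eta_j(z)$ is a martingale. By (10), its second moment is at most $CJ/L^2\le C$. We can thus fix $\Gamma=C_\delta$ so that $\mathbb P(a_z=0)\le\delta'$ for every bump.

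Put $\Gamma'=\Gamma+1+C$, with $C$ from (10), and $s_j=3M\Gamma'\varepsilon_j$. Choose the dyadic tolerances $\varepsilon_j\le\varepsilon_0$ successively, so small that:

1. for each of the finitely many outcomes of $\eta_{j-1}$, its gradient varies by at most one on the support of each bump of stage $j$;
2. $\sum_{i>j}4Ls_i\le s_j$, and the stages after $j$ together contribute at most $s_j/(2M)$ in supremum norm;
3. inequality (3) holds at radius $12s_j$ outside a set of measure $\delta'$.

At any point $y$, consider the last stage $j$ with a bump that has $a_z=1$ and contains $y$ in its support. If there is none, $\nabla\eta_J(y)=0$. Otherwise,

$$|\nabla\eta_J(y)|=|\nabla\eta_j(y)|\le|\nabla\eta_{j-1}(z)|+1+C\le\Gamma'.$$

So $\eta=\eta_J/\Gamma'$ is always 1-Lipschitz.

**Changing one coefficient.** Fix a stage $j$, write $s=s_j$ and $\varepsilon=\varepsilon_j$, and let $x\in K_p$. Choose a bump of this stage with $|A_p(x-z)|\le s$. Condition on all coefficients except $\xi_z$. This determines $a_z$. Suppose that $a_z=1$.

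Changing $\xi_z$ changes $\eta_j$ only on the support of $\varphi_z$. Suppose inductively that it changes $\eta_{i-1}$ only on a closed set. Then it can change $a_{z'}$ at stage $i$ only for $z'$ in that set, so it changes $\eta_i$ only within distance $4Ls_i$ of the set. By condition 2, the $M$ possible targets agree outside

$$W=\{y:|A_p(y-z)|\le5s\}\subset B_{V(x),L}(x,12s).$$

They differ by at most $3s$ everywhere. Their values at $x$ are separated by at least $(2s/M-s/M)/\Gamma'=3\varepsilon$.

**The targets are indistinguishable.** By condition 3 and (4), for $x$ outside a set of measure $2\delta'$,

$$\mu(W)\le CL^{q(x)}\mu(B(x,96s))\le C_\delta L^{q(x)}\mu(B(x,\varepsilon)).$$

Hence $n\mu(W)\le C_\delta c_\delta(1+\sigma^2/\varepsilon^2)$, where $c_\delta$ is the constant in the budget.

Compare the laws of the sample under two of the $M$ targets. If $\sigma\le\varepsilon$, their total variation distance is at most $n\mu(W)$. If $\sigma>\varepsilon$, their Kullback–Leibler divergence is at most $n\mu(W)(3s)^2/(2\sigma^2)$, and we apply Pinsker's inequality. In both cases, a small enough $c_\delta$ makes the total variation distance at most $\delta'$.

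The $M$ events $\{|\hat\eta(x)-\eta(x)|\le\varepsilon\}$ are disjoint. The success probability, averaged over $\xi_z$, is therefore at most $1/M+\delta'\le2\delta'$. Adding the probability of $a_z=0$ and the measures of the excluded sets gives

$$\mathbb E\big[1-F(\eta,\varepsilon_j)\big]\le6\delta'=\delta/2\qquad\text{for every }j.$$

Some outcome $\eta$ thus satisfies $J^{-1}\sum_j(1-F(\eta,\varepsilon_j))\le\delta/2$. For this $\eta$, at least $J/2=m+1$ of the tolerances have $F(\eta,\varepsilon_j)\ge1-\delta$. $\square$

### A.6 Improvability

*Proof of Theorem 2.* The two forms of statement 2 are equivalent by (G4). Statement 3 clearly implies statement 1.

**Statement 1 implies statement 2.** Suppose $\mu(E_0)>0$, and put $\delta'=\mu(E_0)/12$. On $E_0$, fact (G3) applies to every direction and every $\kappa$. Intersecting countably many compact sets gives one compact $K\subset E_0$ with $\mu(E_0\setminus K)\le\delta'$ that works for all coordinate directions and all $\kappa_j=2^{-j-2}$.

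Run the construction of Section A.5 on $K$ with $U=\{0\}$, $L=1$ and infinitely many stages, using $\kappa_j$ at stage $j$. The second bound in (10) becomes $C\kappa_j$. The martingale therefore still has second moment at most $C\sum_j\kappa_j^2\le C$. The functions $\eta_j/\Gamma'$ converge uniformly to a 1-Lipschitz $\eta$.

The remaining steps are unchanged. They give $\theta>0$ such that, for any rule with budget $\lfloor\theta N\rfloor$ and every $j$,

$$\mathbb E\int_{E_0}\mathbb P\big(|\hat\eta(x)-\eta(x)|\le\varepsilon_j\big)\,d\mu(x)\le6\delta'=\mu(E_0)/2.$$

By Fatou's lemma, some outcome $\eta$ has $\limsup_jF(\eta,\varepsilon_j)\ge\mu(E_0)/2$. So KNN is not improvable.

**Statement 2 implies statement 3.** Fix $\eta$, $\theta$ and $\delta$. Almost every $x$ satisfies (G1), satisfies Lemma 2 for all integers $L$, and has

$$\liminf_{b\to0}b^{-d}\mu(B(x,b))>0.\tag{11}$$

The last property is a standard consequence of the differentiation of measures. Fix such an $x$ with $q(x)\ge1$. It is not an atom, since (2) gives $\mu(\{x\})\ge cL\mu(\{x\})$ for all $L$. Hence $n=\lfloor\theta N(x,\varepsilon)\rfloor\to\infty$ as $\varepsilon\to0$.

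Call a candidate *valid* if

$$|\eta(y)-\eta(x)-g\cdot(y-x)|\le3|y-x|_{U,L}\qquad\text{for all }y\in\operatorname{supp}\mu\text{ with }|y-x|<\rho.$$

For every $L$ there is a valid candidate with $\|P_U-P_{V(x)}\|\le1/(2L)$. Indeed, take $g$ within $1/(4L)$ of the vector $g_0$ in (G1). For $y$ near $x$, the left side is at most

$$|P^\perp_{V(x)}(y-x)|+\frac{|y-x|}{2L}\le\tfrac32|y-x|_{V(x),L}\le3|y-x|_{U,L}.$$

Next, the test classifies each fixed candidate correctly with probability tending to one. It uses at most $n+1$ values of $\tilde\eta$. By a Gaussian tail bound, with probability tending to one, all those that are defined are within $2b$ of $\eta$. On this event, no valid candidate is rejected.

An invalid candidate violates its inequality by a fixed margin on an open subset of $\{|y-x|<\rho\}$ of positive mass. Property (11) holds at $x$ and at almost every point of this subset. So, with probability tending to one, $\tilde\eta$ is defined at $x$ and at the first training point in the subset. The candidate is then rejected.

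Now fix $\Lambda>1$ and let

$$D_\varepsilon=\{x:\mu(B(x,\varepsilon))\le\Lambda\mu(B(x,\varepsilon/36))\}.$$

By (4), $\mu(D_\varepsilon^c)\le C/\Lambda$. For the valid candidate above, $x\in D_\varepsilon$ and small $\varepsilon$, inequality (2) gives

$$\mu(B_{U,L}(x,\varepsilon/6))\ge\mu(B_{V(x),L}(x,\varepsilon/12))\ge\frac{cL}{\Lambda}\,\mu(B(x,\varepsilon)).$$

Its expected count in step 3 is thus at least $c\theta L\Lambda^{-1}(1+\sigma^2/\varepsilon^2)$. Fix $L$ so large that it meets the count condition with probability at least $1-1/\Lambda$.

This candidate has a fixed position in the list. With probability at least $1-1/\Lambda-o(1)$, Algorithm 2 therefore selects a valid candidate at or before that position. For small $\varepsilon$, each of these finitely many candidates has its neighborhood within distance less than $\rho$ of $x$. The bias of the prediction is then at most $3\cdot\varepsilon/6=\varepsilon/2$.

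The selection does not use the second-half labels. Conditionally on the first half and all features, the mean noise thus has variance at most $\delta\varepsilon^2/4$. It exceeds $\varepsilon/2$ in absolute value with probability at most $\delta$. We have shown that, for almost every $x$,

$$\limsup_{\varepsilon\to0}1_{D_\varepsilon}(x)\,\mathbb P\big(|\hat\eta(x)-\eta(x)|>\varepsilon\big)\le\delta+1/\Lambda.$$

The reverse Fatou lemma gives $\limsup_{\varepsilon\to0}F(\eta,\varepsilon)\le\delta+C/\Lambda$. Letting $\Lambda\to\infty$ completes the proof. $\square$
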